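# A SHORT PROOF FOR POINTWISE CONFIDENCE INTERVALS IN IMAGE DEBLURRING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biel and Szkutnik [Opuscula Math. 40 (2020), 361–373] studied undersmoothed bootstrap confidence intervals for an image observed on an expanding grid, with mildly ill-posed blur and additive white noise. We give a short, self-contained proof of their asymptotic validity, including the underlying central limit theorem and bias bound. One exact sampling identity replaces all estimates of quadrature errors. We use their smoothness, moment and bandwidth assumptions, some in a weaker form, together with a standard condition on the growth of the observation window that they leave unstated. An example shows that this condition cannot simply be omitted.

**Keywords:** inverse problems, confidence intervals, deconvolution, bootstrap, sampling theorem.

**Mathematics Subject Classification:** 62G08, 62G15, 62G20.

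## 1. INTRODUCTION

Recovering an image from blurred and noisy measurements is a basic statistical inverse problem (see [6] for a survey). Since the inverse of the blur is unbounded, high frequencies must be suppressed, and this introduces bias. A pointwise confidence interval is then usually justified by showing that the random error is asymptotically normal and dominates the bias. For a bootstrap interval, the same has to be shown for the resampled data.

Confidence bands for deconvolution were obtained in [4] for densities and in [2, 12] for regression functions. Pointwise intervals in the regression setting are due to Bissantz and Birke [3]. Biel and Szkutnik [1] questioned the quadrature errors claimed in [3], bounded them under stronger assumptions, and corrected the centering of the bootstrap intervals. Their argument inserts three Taylor estimates, for the squared kernel, the blurred image and the error of a pilot estimator, into the proofs of Theorem 1, Lemma 3 and Theorem 5 of [3]. We know of no other proof of their result.

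The model is as follows. Let $a_n\to0$ be positive, $\delta=1/(na_n)$, $z_r=\delta r$ for $r\in\mathbb Z^d$, and $G=\{-n,\dots,n\}^d$. One observes

$$Y_r=g(z_r)+\epsilon_r,\qquad r\in G,\qquad g=\Psi*\theta, \tag{1.1}$$

where $\Psi$ is known and the errors are i.i.d., with a fixed law of mean zero and variance $\sigma^2\in(0,\infty)$. Fix $z\in\mathbb R^d$ and a multi-index $\mathbf j$ of order $j$, and write $\mathcal Ff(\omega)=\int e^{i\langle\omega,x\rangle}f(x)\,dx$. For a kernel $k$ and a non-random bandwidth $h\to0$, the estimator of the derivative $\theta^{(\mathbf j)}(z)$ used in [1, 3] is

$$\hat\theta_h^{(\mathbf j)}(z)=\sum_{r\in G}w_rY_r,\qquad w_r=\delta^dL(z-z_r),\qquad \mathcal FL(\omega)=(-i\omega)^{\mathbf j}\frac{\mathcal Fk(h\omega)}{\mathcal F\Psi(\omega)}. \tag{1.2}$$

Our proof extends the sums from $G$ to all of $\mathbb Z^d$. Because $L$ is band-limited, the relevant lattice sums *equal* the corresponding integrals, and what remains to be bounded is the contribution of the points outside $G$. A single fact, that these points carry a vanishing share of $\sum w_r^2$, gives the variance and also disposes of the random boundary term in the bootstrap. The pilot estimator needs no derivative bounds. We use only elementary Fourier analysis and the classical limit theorems, and no result of [1] or [3].

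The tools themselves are well known. The sampling identity and the Plancherel–Pólya type inequality used below belong to sampling theory [9], which was applied to noisy signals in [5, 11]. Passing to the limit of a rescaled deconvolution kernel is as in [7], the bound for the spectral cut-off is the usual one, also employed in [1, 3], and the comparison of residuals with errors follows [8].

Section 2 contains the complete proof. Section 3, on which the proof does not depend, discusses the assumptions.

## 2. MAIN RESULTS

Throughout, $\theta$, $\Psi$ and $k$ are real, $\theta$ is continuous and belongs to $L^1$ or $L^2$, and $\Psi$ is integrable with a Fourier transform that has no zeros. The assumptions are numbered as in [1].

(A1) $\mathcal Fk$ is symmetric, vanishes outside $[-1,1]^d$, equals one on $[-b,b]^d$ for some $b>0$, and $|\mathcal Fk|\le1$.

(A2) $\|\omega\|^\beta\mathcal F\Psi(\omega)\to C\ne0$ as $\|\omega\|\to\infty$, for some $\beta>0$.

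(A3) $\int|\mathcal F\theta(\omega)|\|\omega\|^{s-1}d\omega<\infty$ for some $s>j+1$.

(A4) $\int|g(x)|\|x\|^\rho dx<\infty$ for some $\rho>0$ such that

$$a_n^\rho=O(h^{\beta+s+d-1}). \tag{2.1}$$

(A5) The first-order partial derivatives of $g$ are bounded.

In [1] the exponent in (A4) is left unspecified and (2.1) is not printed. It is the relation that turns the moment into a truncation error of the order claimed there, and it appears explicitly in [10, Assumption 3(B)]. Section 3 shows that, with no such relation, both the bias bound and the coverage statement are false.

We always assume $nha_n\to\infty$, that is, $\delta/h\to0$. Where indicated, we also require

$$(na_n)^\gamma a_n^{d/2}h^{\beta+s-1+d/2}\to\infty, \tag{2.2}$$

$$n^dh^{2s+2\beta+d-2}a_n^d\to0. \tag{2.3}$$

In (2.2) one may take $\gamma=\beta+s-1$ or, if (A5) holds, $\gamma=1$. Condition (2.3) is the undersmoothing condition of [1]. The condition $nh^{\beta+s+d}a_n^{d+1}\to\infty$ of [1] implies both $nha_n\to\infty$ and (2.2) with $\gamma=1$.

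Below, $n$ is so large that $\delta\le h\le1$, and $c$ denotes constants independent of $n$. We write $f_t=t^{-d}f(\cdot/t)$, $N=(2n+1)^d$ and $|y|_G^2=\sum_{r\in G}y_r^2$. Where a vector is expected, a function stands for its values at the design points.

Let $\mathcal B$ be the class of real continuous functions in $L^2$ whose Fourier transforms vanish outside $[-\pi/\delta,\pi/\delta]^d$. For $f\in\mathcal B$, the numbers $\delta^df(z_r)$ are the Fourier coefficients of $\mathcal Ff$ on that cube. Parseval's formula therefore gives the sampling identity

$$\delta^d\sum_{r\in\mathbb Z^d}f(z_r)u(z_r)=\int fu,\qquad f,u\in\mathcal B. \tag{2.4}$$

Define $w_r$ by (1.2) for all $r\in\mathbb Z^d$, and put

$$Tf=\sum_{r\in G}w_rf(z_r),\qquad Rf=\sum_{r\notin G}w_rf(z_r),\qquad v^2=\sum_{r\in G}w_r^2.$$

Since $L(z-\cdot)\in\mathcal B$, we have

$$Tf=(L*f)(z)-Rf,\qquad f\in\mathcal B. \tag{2.5}$$

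### 2.1. ASYMPTOTIC NORMALITY AND BIAS

**The weights.** Assume (A1) and (A2), and let $\tau=\delta^{d/2}h^{-\beta-j-d/2}$. We claim that

$$v\asymp\tau,\qquad \sum_{r\notin G}w_r^2=o(v^2),\qquad \sup_{r\in\mathbb Z^d}|w_r|\le c\,\delta^dh^{-\beta-j-d}=o(v). \tag{2.6}$$

The function $U_n(x)=h^{\beta+j+d}L(hx)$ has Fourier transform $(-i\omega)^{\mathbf j}\mathcal Fk(\omega)h^\beta/\mathcal F\Psi(\omega/h)$. These transforms are supported in $[-1,1]^d$ and are uniformly bounded, because $1/|\mathcal F\Psi(\omega)|\le c(1+\|\omega\|)^\beta$. For $\omega\neq0$ they converge to $(-i\omega)^{\mathbf j}\mathcal Fk(\omega)\|\omega\|^\beta/C$. Hence $U_n$ converges, uniformly and in $L^2$, to a bounded continuous function $U\not\equiv0$. This gives the upper bound for $|w_r|$ and, by (2.4),

$$\tau^{-2}\sum_{r\in\mathbb Z^d}w_r^2=\int U_n^2\to\int U^2.$$

On the other hand, $\tau^{-2}v^2=(\delta/h)^d\sum_{r\in G}U_n(x_r)^2$ with $x_r=(z-z_r)/h$. This is the integral of the step function that equals $U_n(x_r)^2$ on the cube with centre $x_r$ and edge $\delta/h$, for $r\in G$, and vanishes elsewhere. The cubes shrink and eventually cover any given point, so the step functions converge pointwise to $U^2$. By Fatou's lemma, $\liminf\tau^{-2}v^2\ge\int U^2$. Comparison with the full sum proves (2.6).

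**Normality.** For $\eta>0$, let $t_n=\eta v/\sup_r|w_r|$. Then $t_n\to\infty$, and

$$v^{-2}\sum_{r\in G}\mathbb E\big[w_r^2\epsilon_r^2;\,|w_r\epsilon_r|>\eta v\big]\le\mathbb E\big[\epsilon_0^2;\,|\epsilon_0|>t_n\big]\to0. \tag{2.7}$$

By Lindeberg's theorem, $\sum_{r\in G}w_r\epsilon_r/(\sigma v)$ is asymptotically standard normal.

**Bias.** Assume in addition (A3), (A4) and (2.2). Then $\mathcal Fg=\mathcal F\Psi\,\mathcal F\theta$ is integrable, so $g$ is bounded and vanishes at infinity. Fix a real Schwartz function $\phi$ with $\mathcal F\phi=1$ on $[-1,1]^d$ and $\mathcal F\phi=0$ outside $[-\pi,\pi]^d$. The function $\bar g=g*\phi_\delta$ belongs to $\mathcal B$ and satisfies $L*\bar g=L*g$. By (2.5), the bias is

$$Tg-\theta^{(\mathbf j)}(z)=\big[(L*g)(z)-\theta^{(\mathbf j)}(z)\big]+T(g-\bar g)-R\bar g.$$

We show that each term is $o(h^{s-j-1})$.

For the first, Fourier inversion and (A1) give

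$$\big|(L*\Psi*f)(z)-f^{(\mathbf j)}(z)\big|\le c\,h^{s-j-1}\int_{\|\omega\|>b/h}|\mathcal Ff(\omega)|\|\omega\|^{s-1}d\omega. \tag{2.8}$$

For $f=\theta$, the integral tends to zero by (A3).

For the second, $\sup|g-\bar g|\le c\int_{\|\omega\|>1/\delta}|\mathcal Fg|\le c\,\delta^{\beta+s-1}$ by (A2) and (A3). Under (A5) we also have $\sup|g-\bar g|\le c\delta$, since $\int\phi=1$. Thus (2.6) and (2.2) yield

$$|T(g-\bar g)|\le v\,|g-\bar g|_G\le c\,\tau n^{d/2}\delta^\gamma=o(h^{s-j-1}). \tag{2.9}$$

For the third, put $m(x)=(1+\|x\|)^\rho$ and $[f]_I=\delta^d\sum_{r\in I}|f(z_r)|m(z_r)$ for $I\subset\mathbb Z^d$. Since $m(z_r)\ge a_n^{-\rho}$ for $r\notin G$, (2.6) and (2.1) give

$$|Rf|\le c\,h^{-\beta-j-d}a_n^\rho\,[f]_{G^c}\le c\,h^{s-j-1}[f]_{G^c}. \tag{2.10}$$

Moreover, $m(x+y)\le m(x)m(y)$ and $\delta\le1$ imply

$$[f*\phi_\delta]_I\le\int|f(y)|m(y)\sum_{r\in I}(|\phi|m)(r-y/\delta)\,dy\le c\int|f|m, \tag{2.11}$$

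because the rapid decay of $\phi$ makes the inner sum uniformly bounded. For $I=G^c$ and fixed $y$, that sum tends to zero, as $\|r-y/\delta\|\ge n(1-a_n\|y\|)\to\infty$. Dominated convergence gives $[\bar g]_{G^c}\to0$, and so $R\bar g=o(h^{s-j-1})$.

We have proved the following.

**Theorem 2.1.** *Assume (A1), (A2) and $nha_n\to\infty$. Then:*

- *$\big(\hat\theta_h^{(\mathbf j)}(z)-\mathbb E\hat\theta_h^{(\mathbf j)}(z)\big)/(\sigma v)$ converges in distribution to $\mathrm N(0,1)$;*
- *if also (A3), (A4) with (2.1), and (2.2) hold, then $\mathbb E\hat\theta_h^{(\mathbf j)}(z)-\theta^{(\mathbf j)}(z)=o(h^{s-j-1})$.*

Condition (2.3) says exactly that $h^{s-j-1}=o(v)$. When it is added to these assumptions,

$$\frac{\hat\theta_h^{(\mathbf j)}(z)-\theta^{(\mathbf j)}(z)}{\sigma v}\xrightarrow{\ \mathrm d\ }\mathrm N(0,1). \tag{2.12}$$

### 2.2. VALIDITY OF THE BOOTSTRAP CONFIDENCE INTERVALS

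Let $\tilde\theta=\hat\theta_{\tilde h}$ be the estimator of $\theta$ with a bounded, non-random pilot bandwidth $\tilde h$, and let $\tilde g=\Psi*\tilde\theta$. By (1.2),

$$\tilde g=SY,\qquad\text{where}\quad Sy=\delta^d\sum_{r\in G}y_r\,k_{\tilde h}(\cdot-z_r).$$

Let $e_r$ be the residuals $Y_r-\tilde g(z_r)$, centered at their mean, and draw $\epsilon_r^*$, $r\in G$, from them with replacement. The bootstrap estimator is $T\tilde g+\sum_{r\in G}w_r\epsilon_r^*$. If $\vartheta^*_\lambda$ denotes its $\lambda$-quantile given the data, the interval of [1] is

$$\Big(\hat\theta_h^{(\mathbf j)}(z)+\tilde\theta^{(\mathbf j)}(z)-\vartheta^*_{1-\alpha/2},\ \ \hat\theta_h^{(\mathbf j)}(z)+\tilde\theta^{(\mathbf j)}(z)-\vartheta^*_{\alpha/2}\Big). \tag{2.13}$$

We keep the assumptions leading to (2.12) and add two more from [1].

(A6) $\int|\mathcal F\tilde\theta(\omega)-\mathcal F\theta(\omega)|\|\omega\|^{s-1}d\omega=o_P(1)$.

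(A7) $\int|\tilde g(x)|\|x\|^\rho dx<\infty$ almost surely, with $\rho$ as in (A4).

No uniformity in $n$ is required in (A7). Assumption (A8) of [1], that $\tilde g$ has bounded derivatives, is not used.

**The pilot.** Replacing $\epsilon_0$ by an independent copy preserves (A6) and (A7). It changes $\tilde g$ by $D\delta^dk_{\tilde h}$ and $\mathcal F\tilde\theta$ by $D\delta^d\mathcal Fk(\tilde h\,\cdot)/\mathcal F\Psi$, where $D$ has a fixed non-degenerate law. As $k$ and $\mathcal F\Psi$ are bounded, the triangle inequality in (A7) and (A6) gives $\int|k|m<\infty$ and $\delta^d\tilde h^{-d-s+1}\to0$. Since $\tilde h$ is bounded,

$$\int|k_{\tilde h}|m=O(1),\qquad\delta/\tilde h\to0. \tag{2.14}$$

For large $n$, therefore, $k_{\tilde h}=k_{\tilde h}*\phi_\delta$ and $Sy\in\mathcal B$. By (2.4) and $|\mathcal Fk|\le1$, the map $S$ is a contraction:

$$\sum_{r\in\mathbb Z^d}(Sy)(z_r)^2=\Big(\frac{\delta}{2\pi}\Big)^d\int_{[-\pi/\delta,\pi/\delta]^d}\Big|\mathcal Fk(\tilde h\omega)\sum_{r\in G}y_re^{i\langle\omega,z_r\rangle}\Big|^2d\omega\le|y|_G^2. \tag{2.15}$$

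**Bootstrap bias.** Apply (2.5) to $\tilde g=SY$ and write $Y=\bar g+(g-\bar g)+\epsilon$ to get

$$T\tilde g-\tilde\theta^{(\mathbf j)}(z)=\big[(L*\tilde g)(z)-\tilde\theta^{(\mathbf j)}(z)\big]-RS\bar g-RS(g-\bar g)-RS\epsilon. \tag{2.16}$$

The first term is $o_P(h^{s-j-1})$ by (2.8) with $f=\tilde\theta$, (A3) and (A6). The second is $O(h^{s-j-1})$ by (2.10), since submultiplicativity of $m$, (2.11) and (2.14) give

$$[S\bar g]_{\mathbb Z^d}\le[k_{\tilde h}]_{\mathbb Z^d}\,[\bar g]_G=O(1).$$

Finally, by the Cauchy–Schwarz inequality, (2.15) and (2.6), the non-random linear functional $RS$ on $\mathbb R^G$ has Euclidean norm at most $(\sum_{r\notin G}w_r^2)^{1/2}=o(v)$. So the third term is $o(h^{s-j-1})$ by (2.9), and the fourth has mean zero and variance $o(v^2)$. As $h^{s-j-1}=o(v)$,

$$T\tilde g=\tilde\theta^{(\mathbf j)}(z)+o_P(v). \tag{2.17}$$

**Bootstrap noise.** The uncentered residuals are $\epsilon+g-Sg-S\epsilon$. Both $S$ and centering are contractions, so

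$$|e-\epsilon|_G\le2|g|_G+|S\epsilon|_G+N^{-1/2}\Big|\sum_{r\in G}\epsilon_r\Big|=o_P(\sqrt N).$$

Indeed, $|g|_G^2=o(N)$, because $g$ is bounded and vanishes at infinity, while the fraction of design points in any fixed ball tends to zero. Next, (2.4) and (2.14) give $\mathbb E|S\epsilon|_G^2\le N\sigma^2(\delta/\tilde h)^d\int k^2=o(N)$. The last term is $O_P(1)$.

By the law of large numbers, the conditional variance $|e|_G^2/N$ of $\epsilon_r^*$ thus tends to $\sigma^2$ in probability. As in (2.7), the conditional Lindeberg sum is at most

$$\frac1N\sum_{r\in G}e_r^2\mathbf 1\{|e_r|>t_n\}\le\frac4N\sum_{r\in G}\epsilon_r^2\mathbf 1\{|\epsilon_r|>t_n/2\}+\frac4N|e-\epsilon|_G^2=o_P(1).$$

Here we used that $|\epsilon_r|$ or $|e_r-\epsilon_r|$ is at least $|e_r|/2$, and that the first term on the right has expectation tending to zero.

Every subsequence has a further subsequence along which the variance and the Lindeberg sums, for all rational $\eta>0$, converge almost surely. Along it, by Lindeberg's theorem, the conditional law of $\sum_{r\in G}w_r\epsilon_r^*/(\sigma v)$ tends almost surely to $\mathrm N(0,1)$. Hence its quantiles converge in probability to the standard normal quantiles $q_\lambda$. With (2.17), this gives

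$$\vartheta^*_\lambda=\tilde\theta^{(\mathbf j)}(z)+\sigma v\,\big(q_\lambda+o_P(1)\big),\qquad0<\lambda<1.$$

Consequently, (2.13) covers $\theta^{(\mathbf j)}(z)$ precisely when the ratio in (2.12) lies between $q_{\alpha/2}+o_P(1)$ and $q_{1-\alpha/2}+o_P(1)$. Slutsky's lemma completes the proof of the main result.

**Theorem 2.2.** *Assume (A1)–(A4), including (2.1), as well as (A6), (A7), $nha_n\to\infty$, (2.2) and (2.3). Then, for every $\alpha\in(0,1)$, the probability that the interval (2.13) contains $\theta^{(\mathbf j)}(z)$ tends to $1-\alpha$.*

*In particular, this holds under (A1)–(A8), with (2.1), and the bandwidth conditions of [1]:*

$$nh^{d+1}a_n^{d+1}\to\infty,\qquad n^dh^{2s+2\beta+d-2}a_n^d\to0,\qquad nh^{\beta+s+d}a_n^{d+1}\to\infty. \tag{2.18}$$

## 3. REMARKS ON THE ASSUMPTIONS

Theorems 2.1 and 2.2 cover the three conclusions summarized in [1, Section 2]. Asymptotic normality turns out to hold under the original condition $nha_n\to\infty$ of [3], so its strengthening in [1] is unnecessary. The intermediate rate $o_P(h^{s-j-1})$ for the difference of the two biases, stated in [1, (2.5)], is neither needed nor claimed here.

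**The pilot bandwidth.** In Theorem 2.2, (A6) and (A7) may be replaced with the deterministic conditions $h\le b\tilde h$ and $\int|k|m<\infty$. These imply (2.14), and they make the first term in (2.16) vanish, since $\mathcal Fk(h\,\cdot)=1$ on the support of $\mathcal F\tilde\theta$. The two assumptions were used nowhere else.

**The dimension.** For $d\ge2$ the conditions (2.18) are incompatible, because then

$$n^dh^{2s+2\beta+d-2}a_n^d\ge\big(nh^{\beta+s+d}a_n^{d+1}\big)^d$$

for large $n$. Our conditions can be met in any dimension, provided that $\gamma=\beta+s-1>d/2$ and $\rho$ is large enough. Take $h=n^{-1/(x+y)}$ and $a_n=h^y$, where

$$y=\frac{\gamma+d}{\rho},\qquad1+\frac{d(1+y)}{2\gamma}<x<1+\frac{2\gamma}d.$$

Then $\delta=h^x$, and $nha_n\to\infty$ and (2.1)–(2.3) follow by comparing exponents.

**The window.** The following example shows that (2.1) cannot simply be dropped. Let $d=1$, $z=0$, $j=0$ and $s=\beta=2$, and let $k$ be a Schwartz function satisfying (A1). With $\varphi$ the standard normal density, define $\Psi$ by $1/\mathcal F\Psi(\omega)=1+\omega^2+\mathcal F\varphi(\omega)$, so that $\theta=g-g''+\varphi*g$. Choose a Schwartz function $g\ge0$ with unbounded support that vanishes near every integer. For $l\in\mathbb N$, let $\theta^{[l]}$ be the image corresponding to $g^{[l]}=g\mathbf 1_{[-l,l]}$. Then $\theta^{[l]}\to\theta$ in the Schwartz space, but $\theta^{[l]}(0)<\theta(0)$ for every $l$.

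Take $h=n^{-2/13}$ and $\tilde h=n^{-1/10}$, and first keep $a_n=1/l$ fixed. Uniformly in $|\omega|\le1/h$, the sum $\delta\sum_{r\in G}Y_re^{i\omega z_r}$ estimates $\mathcal Fg^{[l]}(\omega)$ with root mean squared error $O(n^{-1/2})$. Since $n^{-1/2}h^{-3}$ and $n^{-1/2}\tilde h^{-4}$ tend to zero,

$$\mathbb E\big|\hat\theta_h(0)-\theta^{[l]}(0)\big|\to0,\qquad\mathbb E\int\big|\mathcal F\tilde\theta-\mathcal F\theta^{[l]}\big|\,|\omega|\,d\omega\to0.$$

Further, $\sum_{r\in\mathbb Z}w_r^2=O(n^{-1}h^{-5})\to0$ by (2.4), and $|e|_G\le2|Y|_G$ by (2.15). Hence the bootstrap variance and $RS\epsilon$ tend to zero in probability. Also $RSg\to0$, because $k$ decays rapidly and the support of $g^{[l]}$ is a compact subset of $(-l,l)$. Once $h\le b\tilde h$, the bootstrap bias equals $-RSg-RS\epsilon$. Both ends of (2.13) therefore converge in probability to $\theta^{[l]}(0)\ne\theta(0)$.

Now let $a_n=1/l_n$, with $l_n\to\infty$ sufficiently slowly. By a diagonal argument, (2.18) and all of (A1)–(A8) apart from (2.1) hold, while the bias is not $o(h)$ and the coverage probability tends to zero.
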